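# The Price of Relief: Sharp Tradeoffs Between Model Fits and Changepoint Accuracy in Gaussian Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliever speeds up changepoint detection by scoring each candidate segment with a model fitted on the longest pre-specified interval inside it. We determine what this reuse costs for optimal partitioning with the lasso. Our setting is $s$-sparse regression with standard Gaussian design and noise, bounded coefficients on a common support, and boundedly many detectable changes spaced at least of order $s^3\log(p\vee n)$ apart. Localization error is measured in the worst case, at confidence $1-(p\vee n)^{-2}$, relative to the minimax rate.

Suppose that $m$ models are fitted per minimal segment length and that the coverage ratio is bounded below. The published construction loses a factor of order $1+s/\sqrt m$. In particular, at any fixed coverage ratio below one it misses the minimax rate by the full sparsity $s$. The best possible family of intervals loses a factor of order $1+s/m+(s^2/m)^{1/3}$. If the longest-interval rule may be replaced by any deterministic assignment, the optimal loss is of order $1+s/m$. All three rates have matching upper and lower bounds.

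## 1 Introduction

Changepoint estimators often minimize a sum of segment losses over all partitions of the data. In high-dimensional regression each loss requires a lasso fit, and optimal partitioning (OP; Jackson et al., 2005) requires of order $n^2$ such fits (Leonardi and Bühlmann, 2016; Rinaldo et al., 2021).

Qian, Wang and Zou (2025) remove most of this work. Their method, Reliever, fits models only on a deterministic family of *relief intervals*. A search interval $I$ borrows the fit from the longest relief interval inside it, which covers at least a fraction $r$ of $I$. For a change of size $\Delta$, they prove the localization bound $Cs\log(p\vee n)/\Delta^2$ both with and without reuse. They describe this rate as optimal up to a logarithmic factor, and in their analysis $r$ affects only the constant.

We ask how far this guarantee can be improved by a sharper analysis, a better family of intervals, or a better rule for assigning them. Table 1 answers all three questions for a Gaussian subclass of their model.

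**Table 1.** Exact order of the worst-case localization error under Conditions 1–4, in units of the minimax rate $\log(p\vee n)/\Delta^2$. The budget $m$ is the number of fits per minimal segment length, up to a factor of two (Definition 1).

| Scheme | Error | Budget needed for the minimax rate |
|---|---|---|
| Published intervals, longest-interval rule | $1+s(1-r)\asymp 1+s/\sqrt m$ | $s^2$ |
| Best intervals, longest-interval rule | $1+s/m+(s^2/m)^{1/3}$ | $s^2$ |
| Best intervals, best deterministic rule | $1+s/m$ | $s$ |

### 1.1 Our Idea

Moving a candidate changepoint by one observation can switch the relief interval from $R$ to a quite different $R'$. The criterion then jumps. Misplacing a changepoint by $D$ observations costs about $D\Delta^2$, so a favorable jump of height $J$ attracts the estimator from a distance of order $J/\Delta^2$.

On a segment of length $\Lambda$, we show that the jump, in units of $\log(p\vee n)$, can be as large as

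$$
\frac{s\,\big||R|-|R'|\big|}{\Lambda}+\Big(\frac{s\,|R\triangle R'|}{\Lambda}\Big)^{1/2},
$$

and essentially no larger. The first term is the change in shrinkage bias, and the second is sampling noise. To keep jumps below $\eta$, interval lengths must be spaced $\eta\Lambda/s$ apart, and positions $\eta^2\Lambda/s$ apart. Counting both gives $m\asymp(s/\eta)(1\vee s/\eta^2)$, which explains the cube root.

A different assignment rule avoids the second cost. If neighboring endpoints are assigned intervals in different positions, the search can select a good position by moving a changepoint only $O(1)$ steps. No deterministic rule avoids the first cost.

### 1.2 Our Contributions

All results are under Conditions 1–4.

First, the bound of Qian, Wang and Zou is attained by their estimator for each fixed $r<1$, with probability tending to one as $s$ grows (Theorem 7). It cannot be improved by a better proof. Reuse changes the rate, and the loss can be polynomial in $n$.

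Second, we find the optimal tradeoff over *all* families of relief intervals with coverage bounded below (Theorem 8). It has a phase transition at $m\asymp\sqrt s$. A family of concentric intervals attains it, and improves on the published family whenever $1\ll m\ll s^2$.

Third, we find the optimal tradeoff over all deterministic assignment rules (Theorem 9). The optimal rule reaches the minimax rate with a budget smaller by a factor of $s$.

### 1.3 Related Works

**Comparison with deterministic interval systems.** Sparse systems of intervals underlie fast scans (Chan and Walther, 2013) and seeded binary segmentation (Kovács et al., 2023). Our concentric family borrows their use of grids that coarsen with scale. The closest work is Qian, Wang and Zou (2025), which bounds the size of one family and the error of its estimator from above. We are not aware of an earlier lower bound on the error caused by relief intervals.

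**Comparison with two-step methods.** Kaul et al. (2019) allocate pre-fitted models to segments and obtain an error of order $s\log p$. Li et al. (2023) and Xu et al. (2024) reach $O_P(1+\Delta^{-2})$ by local refinement, under stronger signal conditions. Thus other estimators were known to avoid the factor $s$. Refinement chooses its fitting intervals from the data, so our lower bounds do not apply to it.

**Comparison with other negative results.** Qian et al. (2024) show that overfitting can bias in-sample criteria. The effect studied here occurs with a properly tuned, consistent lasso. The preprint of Rinaldo et al. (2021, Lemma 4) states a minimax lower bound of order $s/\Delta^2$ over a differently specified class. We do not use it. On our class the minimax rate has no factor $s$.

### 1.4 Notation

Write $q=p\vee n$, $L=\log q$ and $A=sL$. An interval $(a,b]$ is a set of integers, and we call $a$ its left endpoint. The Euclidean and operator norms are written $\|\cdot\|$. Coordinatewise soft thresholding at level $t$ is $S_t$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $K_0,r_0,\lambda,\beta,C_\gamma$ introduced below.

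## 2 Methodology

We first describe the model and the class of estimators, and then three constructions.

### 2.1 Changepoint Models and Grid-Search Algorithms

We observe $y_i=\mathbf x_i^\top\theta_i^\circ+\epsilon_i$ for $i=1,\dots,n$, where $\theta_i^\circ=\theta_k^*\in\mathbb R^p$ on $I_k^*=(\tau_{k-1}^*,\tau_k^*]$ and $0=\tau_0^*<\dots<\tau_{K^*+1}^*=n$. Put $\Delta_k=\|\theta_{k+1}^*-\theta_k^*\|$. True segments will have length at least $2\ell$, for an integer $\ell$.

With $\mathcal L(I;\theta)=\sum_{i\in I}(y_i-\mathbf x_i^\top\theta)^2$, the fit on an interval $R$ is

$$
\hat\theta_R\in\arg\min_\theta\{\mathcal L(R;\theta)+\lambda_R\|\theta\|_1\},\qquad \lambda_R=2\lambda\{(1+\beta\Delta_R^2)|R|L\}^{1/2},
$$

where $\Delta_R^2=\min_\theta|R|^{-1}\sum_{i\in R}\|\theta_i^\circ-\theta\|^2$. This includes the usual tuning ($\beta=0$) and the change-adaptive tuning of Qian, Wang and Zou.

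**Definition 1 (Relief schemes).** Fix $r_0\in(0,1/8]$. A *scheme* consists of a minimal spacing $\delta_{\mathsf m}\in[A/r_0,\ell]$ and a deterministic map $I\mapsto R_I$. The map sends each interval with $|I|\ge\delta_{\mathsf m}$ to an interval $R_I\subset I$ with $|R_I|\ge r_0|I|$.

A scheme is *longest-contained* if, for some family $\mathcal R$, each $R_I$ is a longest member of $\mathcal R$ inside $I$.

Let $N$ be the number of distinct $R_I$ with $|I|\ge\ell$. The *budget* is $m=N\ell/n$.

OP performs at least $N$ fits, and no more if $\delta_{\mathsf m}=\ell$, when it scores every allowed interval. Disjoint search intervals have distinct relief intervals, so $m\ge1/2$.

The estimator $\hat{\mathcal T}=(\hat\tau_1,\dots,\hat\tau_{\hat K})$ is any minimizer of

$$
F(\mathcal T)=\sum_{k=1}^{K+1}\mathcal L(I_k;\hat\theta_{R_{I_k}})+\gamma K,\qquad I_k=(\tau_{k-1},\tau_k],\quad |I_k|\ge\delta_{\mathsf m}.
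$$

Its normalized error is

$$
\mathrm{err}=L^{-1}\max_k\Delta_k^2|\hat\tau_k-\tau_k^*|\quad\text{if }\hat K=K^*,\qquad \mathrm{err}=\infty\quad\text{otherwise}.
$$

### 2.2 Relief Intervals

The *published scheme* with parameter $r\in[2r_0,1)$ is longest-contained. Its family has layers of lengths $\delta_{\mathsf m}r^{(1-j)/2}\le n$, for $j\ge0$. Within a layer, intervals are shifted across $(0,n]$ by $r^{-1/2}-1$ times their length. We identify a real interval with the integers in it.

The coverage bound of Qian, Wang and Zou (2025, Section 2.2) gives $|R_I|\ge r|I|-1$. Summing over layers gives $m\asymp(1-r)^{-2}$ when $1-r\ge1/s$.

Our construction controls lengths and positions separately.

**Definition 2 (Concentric intervals).** Take integers $1\le w\le\ell/4$ and $1\le g\le\ell/100$. Level $j\ge0$ consists of all intervals $(z-\varrho,z+\varrho]\subset(0,n]$ with

$$
z\in2^jw\mathbb Z,\qquad \varrho\in2^jg\mathbb Z,\qquad 0<\varrho\le2^j\ell .
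$$

Let $\mathcal R_{w,g}$ be the union of all levels. Let $R^z(I)$ be the longest member centered at $z$ and contained in $I$, or the empty set if there is none. Call $z$ *eligible* for $I$ if $|R^z(I)|\ge|I|/8$.

**Proposition 3.** *Let $|I|\ge\ell$.*

*(i) The family has at most $2n\ell/(wg)$ members.*

*(ii) Some member inside $I$ has length at least $\{1-(w+2g)/\ell\}|I|$.*

*(iii) For all $z$ and $I'$, we have $|R^z(I')|\ge|R^z(I)|-2|I\triangle I'|-2g|I|/\ell$.*

*(iv) If $w=\lfloor\ell/4\rfloor$, the centers can be given colors in $\{0,\dots,P-1\}$, with $P=161$, so that centers eligible for a common interval have distinct colors.*

**Definition 4 (Dithered scheme).** Take $\delta_{\mathsf m}=\ell$ and $w=\lfloor\ell/4\rfloor$. The interval $I=(a,b]$ requests the color $b\bmod P$ if $b<n$, and the color $\lfloor a/P\rfloor\bmod P$ if $b=n$. If an eligible center $z$ has that color, set $R_I=R^z(I)$. Otherwise let $R_I$ be a longest member of $\mathcal R_{w,g}$ inside $I$.

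## 3 Theoretical Justifications

Fix $K_0\ge2$, $\beta\ge0$, and $\lambda$ above an absolute constant. Then take $C_\gamma$ sufficiently large, and finally take $\kappa$ sufficiently large.

**Condition 1 (Change signals).** We have $K^*\le K_0$, and for all $k$, $|I_k^*|\ge2\ell$ and $\ell\Delta_k^2\ge\kappa A$.

**Condition 2 (Regression coefficients).** All $\theta_k^*$ are supported in one unknown set $U$ of size $s<p$, and $\|\theta_k^*\|\le1$.

**Condition 3 (Covariates and noises).** The variables $\mathbf x_i\sim N(0,\mathbf I_p)$ and $\epsilon_i\sim N(0,1)$ are all independent.

**Condition 4 (Scales and penalty).** We have $\ell\ge\kappa s^3L$, $n\ge\kappa\ell$ and $\gamma=C_\gamma A$.

These imply the three model conditions of Qian, Wang and Zou (2025, Section 3.2), so our lower bounds also hold on their larger class.

The *worst-case error* $\mathcal E$ of an estimator is the smallest $\eta$ such that $\mathbb P(\mathrm{err}>\eta)\le q^{-2}$ in every model satisfying Conditions 1–3. Each model has an event $\mathbb G$, defined in Appendix A, with $\mathbb P(\mathbb G)\ge1-q^{-3}$. Conditions 1–4 are assumed throughout.

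### 3.1 Variations in Loss Values

Restrict all vectors to the coordinates in $U$, and set

$$
\mathbf v_J=\sum_{i\in J}\epsilon_i\mathbf x_i,\qquad \xi_J=\mathbf v_J/\|\epsilon_J\| .
$$

Given $\epsilon$, the vector $\xi_J$ is standard Gaussian. For a true segment $k$, with $\Lambda=|I_k^*|$, define

$$
\psi(\rho,\xi)=S_{\lambda\sqrt{L/\rho}}\big(\theta_k^*+\xi/\sqrt\rho\big)-\theta_k^*,\qquad \mathbf u_R=\psi(|R|,\xi_R),
$$

$$
\Gamma(\mathbf u)=\Lambda\|\mathbf u\|^2-2\mathbf v_{I_k^*}^\top\mathbf u,\qquad G_k(R)=\Gamma(\mathbf u_R).
$$

The quantity $G_k(R)$ approximates the excess loss on segment $k$ of the model fitted on $R$.

For a segmentation with $K^*$ changes, let $\mathcal D(\mathcal T)=\sum_k\Delta_k^2|\tau_k-\tau_k^*|$. Call $\mathcal T$ *near* if $\mathcal D(\mathcal T)\le\sqrt\kappa A$. Call $R$ *admissible* for segment $k$ if $R\subset I_k$ and $|R|\ge r_0|I_k|$ for some near $\mathcal T$. In that case $r_0\Lambda/2\le|R|\le2\Lambda$.

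**Lemma 5 (Local expansion).** *On $\mathbb G$, every scheme and every near $\mathcal T$ satisfy*

$$
\Big|F(\mathcal T)-\|\epsilon\|^2-\gamma K^*-\sum_kG_k(R_{I_k})-\mathcal D(\mathcal T)\Big|\le\tfrac14\mathcal D(\mathcal T)+CL .
$$

The additive remainder has order $L$ rather than $sL$. This is what makes individual switches visible.

**Lemma 6 (Cost of a switch).** *Let $R,R'$ be admissible for segment $k$, and put*

$$
\sigma=\frac{s\big||R|-|R'|\big|}{\Lambda},\qquad \pi=\Big(\frac{s|R\triangle R'|}{\Lambda}\Big)^{1/2},\qquad \vartheta=1+\frac{s|(R\cup R')\setminus I_k^*|}{\Lambda}.
$$

*(a) On $\mathbb G$, $|G_k(R)-G_k(R')|\le CL(\sigma+\pi+\vartheta)$.*

*(b) On $\mathbb G$, if $|R'|\ge2|R|$ then $G_k(R')\le G_k(R)$.*

*Suppose further that $\theta_k^*=\Delta s^{-1/2}\mathbf 1_U$, with $\Delta>0$ and $\ell\Delta^2\ge\kappa A$.*

*(c) On $\mathbb G$, if $|R'|\ge|R|$ then $G_k(R)-G_k(R')\ge L(c\sigma-C\pi-C\vartheta)$.*

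*(d) For each fixed pair, with probability at least $1/q$, the event $\mathbb G$ holds and $G_k(R)-G_k(R')\ge L(c\pi-C\sigma-C\vartheta)$.*

### 3.2 Changepoint Detection Accuracy

**Theorem 7 (The published scheme).**

*(i) Every estimator has $\mathcal E\ge1/4$.*

*(ii) Let $0<r\le1$. Any scheme with $|R_I|\ge r|I|-1$ for all $|I|\ge\ell$ has $\mathcal E\le C\{1+s(1-r)\}$.*

*(iii) Consider the published scheme with $s(1-r)\ge C$. For each $\Delta\in[(\kappa A/\ell)^{1/2},1]$, there is a model with two changes of size $\Delta$ in which*

$$
\mathbb P\{\mathrm{err}>c\,s(1-r)\}\ge1-q^{-3}.
$$

*Consequently, the published scheme has $\mathcal E\asymp1+s(1-r)$.*

Part (i), together with part (ii) at $r=1$, identifies $L/\Delta^2$ as the minimax rate. For an example of the gap, take $p=n$, $s\asymp n^{1/4}$, $\ell\asymp n$ and $\Delta=1$. With $r=0.9$, Reliever misplaces a changepoint by order $n^{1/4}\log n$ observations. On the same data, refitting errs by $O(\log n)$.

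**Theorem 8 (All families of relief intervals).** *Every longest-contained scheme with budget $m$ satisfies*

$$
\mathcal E\ge c\Big\{1+\frac sm+\Big(\frac{s^2}{m}\Big)^{1/3}\Big\}.
$$

*For every $m\ge C$, a longest-contained scheme on concentric intervals, with budget at most $m$, attains this order.*

**Theorem 9 (All deterministic assignments).** *Every scheme with budget $m$ satisfies $\mathcal E\ge c(1+s/m)$. For every $m\ge C$, a dithered scheme with budget at most $m$ attains this order.*

At $m\asymp s$, the three theorems give errors of order $s^{1/2}$, $s^{1/3}$ and $1$.

**Remark 10 (On the coverage ratio).** Coverage alone does not determine accuracy. The dithered scheme guarantees a coverage of only $1/8$, yet it can be minimax. The published scheme is minimax only when $1-r\lesssim1/s$.

**Remark 11 (On the lower bounds).** The proofs compare segmentations with the same number of changes. They therefore hold for every $\gamma\ge0$, and also when $K^*$ is known.

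The cube-root term is not confined to rare events. Replace the Gaussian threshold $\sqrt L$ by $1$ in the proof of Lemma 6(d), and multiply $w$ by $L$ in Appendix D.2. This shows that a longest-contained scheme achieving $\mathrm{err}\le\eta$ with probability $0.9$ in every model, for $1\le\eta\le cs$, still needs $m\gtrsim s^2/(\eta^3L)$.

## 4 Concluding Remarks

In the setting studied here, the statistical cost of reusing fits comes from the switches between them. Measuring those switches gives the exact order of the error for the published scheme, the best interval family, and the best deterministic assignment.

Our upper bounds use the Gaussian isotropic design, a bounded number of changes, and $\ell\gtrsim s^3L$. We have not extended them to the full sub-Gaussian class of Qian, Wang and Zou, or to greedy searches. The constants, including the number of colors, are not optimized, and we make no claim about numerical performance.

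## Appendix A. Proof of Lemma 5

### A.1 Deviation Bounds

We use standard Gaussian, chi-square, sample covariance and Hoeffding bounds (Vershynin, 2018). Each upper deviation bound in Appendices A–C is applied to fixed intervals, coordinates and segments, with failure probability at most $q^{-20}$. There are at most $Cq^8$ applications. Let $\mathbb G$ be the event that all of them hold. Since $q\ge\kappa$ is large, $\mathbb P(\mathbb G)\ge1-q^{-3}$.

Write $H_J=\sum_{i\in J}\mathbf x_i\mathbf x_i^\top$, restricted to $U$. For an absolute constant $C_0\ge1$ and every interval $J$,

$$
\|H_J-|J|\mathbf I\|\lesssim\sqrt{|J|A}+A,\qquad \big|\|\epsilon_J\|-\sqrt{|J|}\big|\lesssim\sqrt L,\qquad \|\xi_J\|_\infty\le C_0\sqrt L. \tag{1}
$$

In particular, $\|\mathbf v_J\|^2\lesssim(|J|+L)A$. For each jump vector $\delta=\theta_{k+1}^*-\theta_k^*$,

$$
\big|\delta^\top H_J\delta-|J|\|\delta\|^2\big|+|\mathbf v_J^\top\delta|\lesssim(|J|\|\delta\|^2L)^{1/2}+L. \tag{2}
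$$

We take $\lambda\ge6C_0$. Condition 4 gives

$$
A\sqrt{A/\ell}\le L/\sqrt\kappa. \tag{3}
$$

On $\mathbb G$, every lasso fit with $|R|\ge A$ is supported in $U$. This follows from the primal–dual witness argument of Wainwright (2009). The residual of the lasso restricted to $U$ is independent of the other columns, and its norm is at most $\|y_R\|$, which is at most an absolute multiple of $\sqrt{|R|}$. Its inner product with each other column is therefore at most $C_0\sqrt{|R|L}<\lambda_R/2$ in absolute value, after enlarging $C_0$. So the restricted solution solves the full problem. All solutions share one residual, and the strict inequality forces them to vanish outside $U$.

### A.2 Expansion on One Segment

Fix a near $\mathcal T$ and a segment $k$. Write $I=I_k$, $R=R_I$, $\rho=|R|$ and $\mathcal D=\mathcal D(\mathcal T)$. Set

$$
\nu=\mathcal D/\sqrt\kappa+L\le2A,\qquad \delta_i=\theta_i^\circ-\theta_k^*,\qquad \zeta_J=\sum_{i\in J}\mathbf x_i\mathbf x_i^\top\delta_i .
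$$

By Condition 1, $|I\triangle I_k^*|\le\ell\mathcal D/(\kappa A)$. Within $I$, the vector $\delta_i$ is nonzero on at most two end intervals. Hence (1), (3) and Condition 1 give

$$
\|\zeta_R\|+\|\zeta_I\|\lesssim\sum_j\Delta_j(|\tau_j-\tau_j^*|+A)\lesssim\nu\sqrt{\Lambda/A}. \tag{4}
$$

Let $\hat{\mathbf u}=\hat\theta_R-\theta_k^*$. The lasso optimality conditions read

$$
\theta_k^*+\hat{\mathbf u}=S_{\lambda_R/(2\rho)}\Big(\theta_k^*+\frac{\mathbf v_R+\zeta_R}{\rho}+\Big(\mathbf I-\frac{H_R}{\rho}\Big)\hat{\mathbf u}\Big).
$$

We compare this with the definition of $\mathbf u_R$. We use $\|S_t(\mathbf a)-S_{t'}(\mathbf a')\|\le\|\mathbf a-\mathbf a'\|+\sqrt s|t-t'|$, together with $\Delta_R^2\le\mathcal D/\rho$. The result is

$$
\|\hat{\mathbf u}-\mathbf u_R\|\lesssim\frac{\sqrt{AL}}{\Lambda}+\frac{\|\zeta_R\|}{\Lambda}+\sqrt{\frac A\Lambda}\Big(\|\mathbf u_R\|+\|\hat{\mathbf u}-\mathbf u_R\|+\frac{\mathcal D}{\Lambda}\Big).
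$$

Here $\|\mathbf u_R\|\lesssim\sqrt{A/\Lambda}$, and $A/\Lambda\le1/\kappa$ is small. By (3) and (4),

$$
\|\hat{\mathbf u}-\mathbf u_R\|\lesssim\nu/\sqrt{\Lambda A},\qquad \|\hat{\mathbf u}\|\lesssim\sqrt{A/\Lambda}. \tag{5}
$$

Expanding the squares,

$$
\mathcal L(I;\hat\theta_R)-\|\epsilon_I\|^2=\hat{\mathbf u}^\top H_I\hat{\mathbf u}-2\mathbf v_I^\top\hat{\mathbf u}-2\zeta_I^\top\hat{\mathbf u}+\sum_{i\in I}\{(\mathbf x_i^\top\delta_i)^2+2\epsilon_i\mathbf x_i^\top\delta_i\}.
$$

By (1)–(5), the right side equals

$$
|I|\|\mathbf u_R\|^2-2\mathbf v_I^\top\mathbf u_R+\sum_{i\in I}\|\delta_i\|^2+O(\nu+\sqrt{\mathcal DL}). \tag{6}
$$

It remains to replace $I$ by $I_k^*$ in the first two terms. Let $J$ be a component of $I\triangle I_k^*$, and put $\mathbf u^J=\psi(\rho,\mathbf v_{R\setminus J}/\|\epsilon_R\|)$. Then

$$
\|\mathbf u_R-\mathbf u^J\|\lesssim\|\mathbf v_{R\cap J}\|/\Lambda\lesssim\{(|J|+L)A\}^{1/2}/\Lambda .
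$$

Given $\epsilon$ and the covariates outside $J$, the variable $\mathbf v_J^\top\mathbf u^J$ is centered Gaussian with variance $\|\epsilon_J\|^2\|\mathbf u^J\|^2$. Therefore

$$
|\mathbf v_J^\top\mathbf u_R|\lesssim\Big\{\frac{L(|J|+L)A}{\Lambda}\Big\}^{1/2}+\frac{(|J|+L)A}{\Lambda}\lesssim\nu .
$$

Also $|J|\|\mathbf u_R\|^2\lesssim\nu$. Thus the first two terms of (6) equal $G_k(R)+O(\nu)$.

Now sum over $k$. The terms $\|\delta_i\|^2$ add up to $\mathcal D$. For large $\kappa$, the remainders add up to at most $\mathcal D/4+CL$. ∎

## Appendix B. Proof of Lemma 6

Assume $R\ne R'$. Write $\rho=|R|$, $\rho'=|R'|$, $I^*=I_k^*$ and $\mathbf v=\mathbf v_{I^*}$. Put $\mathbf u=\mathbf u_R$, $\mathbf u'=\mathbf u_{R'}$ and $\tilde{\mathbf u}=\psi(\rho,\xi_{R'})$. Then

$$
G_k(R)-G_k(R')=\{\Gamma(\mathbf u)-\Gamma(\tilde{\mathbf u})\}+\{\Gamma(\tilde{\mathbf u})-\Gamma(\mathbf u')\}.
$$

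On $\mathbb G$, the vectors $\mathbf u,\tilde{\mathbf u},\mathbf u'$ have coordinates of size $O(\sqrt{L/\Lambda})$, and $\|\mathbf v\|_\infty\le2C_0\sqrt{\Lambda L}$.

*Part (a).* Condition on $\epsilon$, and let $\mathbf d=\xi_R-\xi_{R'}$. Its coordinates have variance

$$
V=2-\frac{2\|\epsilon_{R\cap R'}\|^2}{\|\epsilon_R\|\|\epsilon_{R'}\|}.
$$

Let $\alpha=\|\epsilon_{R\cap R'}\|^2$ and $\alpha'=\|\epsilon_{R\setminus R'}\|^2\vee\|\epsilon_{R'\setminus R}\|^2$. The denominator lies between $\{\alpha(\alpha+\alpha')\}^{1/2}$ and $\alpha+\alpha'$. It follows that $\alpha'/(\alpha+\alpha')\le V\le2\alpha'/(\alpha+\alpha')$. So, on $\mathbb G$,

$$
V\asymp\|\epsilon_{R\triangle R'}\|^2/\Lambda,\qquad \|\mathbf d\|^2\lesssim V(s+L). \tag{7}
$$

By (1), the conditional covariance of $v_j$ and $d_j$ is

$$
\mu=\frac{\|\epsilon_{R\cap I^*}\|^2}{\|\epsilon_R\|}-\frac{\|\epsilon_{R'\cap I^*}\|^2}{\|\epsilon_{R'}\|}=\sqrt\rho-\sqrt{\rho'}+O\Big(\sqrt L+\frac{|(R\cup R')\setminus I^*|}{\sqrt\Lambda}\Big).
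$$

Set $\mathbf v^\perp=\mathbf v-(\mu/V)\mathbf d$. Given $\epsilon$, the vector $\mathbf d$ is independent of $(\xi_R+\xi_{R'},\mathbf v^\perp)$, and different coordinates are independent. The variance of $v_j^\perp$ is at most that of $v_j$, so $\|\mathbf v^\perp\|_\infty\le2C_0\sqrt{\Lambda L}$ on $\mathbb G$. Define

$$
Y_j=(u_j-\tilde u_j)\{\Lambda(u_j+\tilde u_j)-2v_j^\perp\},\qquad Y=\sum_jY_j,\qquad T=\frac{\mathbf d^\top(\mathbf u-\tilde{\mathbf u})}{V}.
$$

Then $\Gamma(\mathbf u)-\Gamma(\tilde{\mathbf u})=Y-2\mu T$. Soft thresholding is monotone and 1-Lipschitz, so $0\le T\lesssim A/\sqrt\Lambda$. By (3),

$$
\Gamma(\mathbf u)-\Gamma(\tilde{\mathbf u})=Y+2(\sqrt{\rho'}-\sqrt\rho)T+O(L\vartheta). \tag{8}
$$

The middle term is $O(L\sigma)$, and it is nonnegative when $\rho'\ge\rho$.

Changing the sign of $d_j$ swaps $u_j$ and $\tilde u_j$. The $Y_j$ are thus conditionally independent and symmetric. Apply Hoeffding's inequality given their absolute values, or Cauchy–Schwarz if $s<L$. This gives

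$$
Y^2\lesssim(s\wedge L)\sum_jY_j^2\lesssim(s\wedge L)L\|\mathbf d\|^2\lesssim L^2sV .
$$

By (7) and (1), $|Y|\lesssim L(1+\pi)$.

Finally, $\|\tilde{\mathbf u}-\mathbf u'\|\lesssim\sqrt A\,|\rho^{-1/2}-\rho'^{-1/2}|$, and the gradient of $\Gamma$ between these points has norm $O(\sqrt{\Lambda A})$. Hence $|\Gamma(\tilde{\mathbf u})-\Gamma(\mathbf u')|\lesssim L\sigma$.

*Part (b).* Fix a coordinate, and assume by symmetry that $\theta_{k,j}^*\ge0$. If $\|\xi\|_\infty\le C_0\sqrt L$, then

$$
\psi(\rho,\xi)_j=-\min\{\theta_{k,j}^*,\,(\lambda\sqrt L-\xi_j)/\sqrt\rho\}. \tag{9}
$$

Since $\lambda\ge6C_0$ and $\rho'\ge2\rho$, the second entry of the minimum is smaller for $R'$ than for $R$. So either $u_j=u_j'$, or

$$
u_j<u_j'\le-5C_0\{L/(2\Lambda)\}^{1/2}\le-|v_j|/\Lambda .
$$

In both cases $\Lambda u_j'^2-2v_ju_j'\le\Lambda u_j^2-2v_ju_j$. Sum over $j$.

*Part (c).* Now $\theta_{k,j}^*\ge(\kappa L/\ell)^{1/2}$, so the minimum in (9) is always its second entry. With $f_j=\lambda\sqrt L-\xi_{R',j}\ge5C_0\sqrt L$,

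$$
\Gamma(\tilde{\mathbf u})-\Gamma(\mathbf u')=(\rho^{-1/2}-\rho'^{-1/2})\sum_jf_j\{\Lambda f_j(\rho^{-1/2}+\rho'^{-1/2})+2v_j\}.
$$

Each brace is at least $(5\sqrt2-4)C_0\sqrt{\Lambda L}$. The expression is therefore at least $cL\sigma$. Combine this with (8) and the bound on $Y$.

*Part (d).* If $\pi\le1$, the claim follows from (a). Otherwise $|R\triangle R'|\ge\Lambda/s\ge\kappa L$, and (7) gives $V\gtrsim\pi^2/s$ on $\mathbb G$. On the same event, $Y=\mathbf d^\top\mathbf B/\sqrt\rho$, where

$$
\mathbf B=\frac{\Lambda}{\sqrt\rho}\big(\xi_R+\xi_{R'}-2\lambda\sqrt L\,\mathbf 1\big)-2\mathbf v^\perp,\qquad\text{and}\qquad \|\mathbf B\|^2\ge\Lambda A .
$$

Given $\epsilon$ and $\mathbf B$, the variable $\mathbf d^\top\mathbf B$ is exactly $N(0,V\|\mathbf B\|^2)$. It exceeds $\sqrt L$ standard deviations with probability $\mathbb P\{N(0,1)\ge\sqrt L\}\ge2/q$. On the intersection of this event with $\mathbb G$, we have $Y\ge cL\pi$. The other terms were bounded in part (a). ∎

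## Appendix C. Proofs of Proposition 3 and the Upper Bounds

### C.1 Proof of Proposition 3

Level $j$ has at most $n/(2^jw)$ centers and $\ell/g$ radii. This proves (i).

Let $2^j\ell\le|I|<2^{j+1}\ell$. Take the level-$j$ center nearest to the midpoint of $I$, and the largest level-$j$ radius that fits. The resulting interval misses at most $2^j(w+2g)$ points of $I$. This proves (ii).

A member inside $I$ has radius at most $2^j\ell$. Since the grids are nested, it belongs to a level at most $j$. Reduce its radius by an allowed amount between $|I\triangle I'|$ and $|I\triangle I'|+2^jg$. If the new radius is positive, we obtain a member inside $I'$. Otherwise (iii) is trivial.

For (iv), color the centers greedily, in decreasing order of the highest level $j$ containing them. If such a center is eligible for $I$, then $|I|\le16\cdot2^j\ell$. Every earlier center that conflicts with it is therefore a multiple of $2^jw$ within that distance. There are at most $32\ell/w\le160$ of these. ∎

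### C.2 A Preliminary Bound

The following argument is standard for penalized partitions. We include it because our schemes are more general than the published one.

**Lemma 12.** *On $\mathbb G$, every scheme has $\hat K=K^*$ and $\mathcal D(\hat{\mathcal T})\le CA$.*

*Proof.* The estimated and true changepoints cut $(0,n]$ into at most $\hat K+K^*+1$ pieces. On a piece $J$, let $\mathbf e_J$ be the assigned fit minus the true coefficient. It is supported in $U$. The projection of $\epsilon_J$ onto the columns in $U$ has squared norm $O(A)$. So the excess of the loss on $J$ over $\|\epsilon_J\|^2$ is at least $\mathbf e_J^\top H_J\mathbf e_J/2-CA$.

Comparing with the true segmentation through Lemma 5, and using $|G_k|\lesssim A$, we get

$$
\gamma\hat K+\tfrac12\sum_J\mathbf e_J^\top H_J\mathbf e_J\le\gamma K^*+CA(\hat K+K^*+1).
$$

This $C$ does not depend on $C_\gamma$. For large $C_\gamma$, it follows that $\hat K\le K^*$, and then that $\sum_J\mathbf e_J^\top H_J\mathbf e_J\lesssim A$.

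Suppose no estimate lies within $D=\lceil C'A/\Delta_k^2\rceil$ of $\tau_k^*$, where $C'$ is large. Note that $D<\ell$ for large $\kappa$. The two pieces adjacent to $\tau_k^*$ share a fit and have length at least $D$. By (1), they contribute at least $D\Delta_k^2/4$ to the sum, a contradiction. Thus every true changepoint has its own estimate within distance $D$. ∎

Let $\hat I_k$ be the estimated segments, $D_k=|\hat I_k\triangle I_k^*|$ and $\Lambda_k=|I_k^*|$. Suppose that, for some $\eta\ge1$, a segmentation $\mathcal T'$ with $\mathcal D(\mathcal T')\lesssim1$ and segments $I_k'$ satisfies

$$
G_k(R_{I_k'})-G_k(R_{\hat I_k})\le CL(\eta+sD_k/\Lambda_k)\quad\text{for all }k. \tag{10}
$$

Condition 1 gives $A\sum_kD_k/\Lambda_k\le\mathcal D(\hat{\mathcal T})/\kappa$. By Lemmas 5 and 12,

$$
0\ge F(\hat{\mathcal T})-F(\mathcal T')\ge(3/4-C/\kappa)\mathcal D(\hat{\mathcal T})-CL\eta .
$$

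Hence $\mathrm{err}\lesssim\eta$. It remains to verify (10) on $\mathbb G$ for each construction.

### C.3 Certifying (10)

*Theorem 7(ii).* Let $\mathcal T'$ be the true segmentation. Coverage gives $|R_{I_k^*}\triangle R_{\hat I_k}|\lesssim(1-r)\Lambda_k+D_k+1$. Lemma 6(a) then gives (10) with $\eta=1+s(1-r)$.

*Theorem 8.* For $1\le\eta\le s$, use the longest-contained scheme on $\mathcal R_{w,g}$ with

$$
\delta_{\mathsf m}=\ell,\qquad g=\Big\lfloor\frac{\eta\ell}{100s}\Big\rfloor,\qquad w=\Big\lfloor\frac\ell4\Big(1\wedge\frac{\eta^2}{s}\Big)\Big\rfloor .
$$

Again let $\mathcal T'$ be the true segmentation. Proposition 3(iii), maximized over $z$ and applied in both directions, shows that the lengths of the two relief intervals differ by $O(D_k+\eta\Lambda_k/s)$. By Proposition 3(ii), their symmetric difference has size $O(D_k+\eta^2\Lambda_k/s)$. Lemma 6(a) gives (10).

The budget is $O\{(s/\eta)(1\vee s/\eta^2)\}$. It is at most $m$ for $\eta=s\wedge C\{1+s/m+(s^2/m)^{1/3}\}$.

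*Theorem 9.* Use the dithered scheme with the same $g$. Its budget is $O(s/\eta)$, so we may take $\eta=s\wedge C(1+s/m)$.

If $|R_{\hat I_k}|\ge|\hat I_k|/6$, let $z_k$ be the center of $R_{\hat I_k}$. Otherwise let $z_k$ be the center of a longest member inside $\hat I_k$. For $k\le K^*$, choose $\tau_k'\in[\tau_k^*,\tau_k^*+P^2)$ so that $\tau_k'\bmod P$ is the color of $z_k$ and $\lfloor\tau_k'/P\rfloor\bmod P$ is the color of $z_{k+1}$. Then $\mathcal D(\mathcal T')\lesssim1$.

For large $\kappa$, Proposition 3(iii) gives

$$
|R^{z_k}(I_k')|\ge|R^{z_k}(\hat I_k)|-|\hat I_k|/40 .
$$

Thus $z_k$ is eligible for $I_k'$, and $R_{I_k'}=R^{z_k}(I_k')$.

In the first case, $R_{I_k'}$ and $R_{\hat I_k}$ are concentric. Their lengths differ by $O(1+D_k+\eta\Lambda_k/s)$, and Lemma 6(a) gives (10). In the second case, Proposition 3(ii) gives $|R_{I_k'}|\ge|\hat I_k|/2\ge2|R_{\hat I_k}|$, and Lemma 6(b) gives (10). ∎

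## Appendix D. Proofs of the Lower Bounds

Let $U=\{1,\dots,s\}$ and $(\kappa A/\ell)^{1/2}\le\Delta\le1$. For an interval $I^*\subset(2\ell,n-2\ell]$ of length at least $2\ell$, the *bump model on $I^*$* has $\theta_i^\circ=\Delta s^{-1/2}\mathbf 1_U$ on $I^*$ and $\theta_i^\circ=0$ elsewhere. On $\mathbb G$, equation (9) gives $G_1=G_3=0$. Write $G=G_2$.

Fix $1\le\eta\le s$, and put $h=\lceil\eta L/\Delta^2\rceil$. Then $h\Delta^2\le2\eta L$ and $h\le2\eta\ell/(\kappa s)$. The *box* of $I^*$ consists of the intervals whose endpoints are each within $h$ of those of $I^*$.

Every interval $I$ with $|I\triangle I^*|\le8h$ defines a near segmentation. For the relief intervals of any two such intervals, Lemma 6 applies with $\vartheta\lesssim\eta$.

**Lemma 13.** *There is a constant $C_1$ for which the following holds on $\mathbb G$. If $|I'\triangle I^*|\le8h$ and $G(R_I)-G(R_{I'})\ge C_1\eta L$ for all $I$ in the box, then $\mathrm{err}>\eta$.*

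*Proof.* By Lemma 5, the segmentation defined by $I'$ beats every segmentation in the box by at least $C_1\eta L-10h\Delta^2-CL>0$. A minimizer with $\mathrm{err}\le\eta$ would lie in the box. ∎

In D.1 and D.2, set $M=4/r_0+7$ and $g=\lceil C_2\eta\ell/s\rceil$, for a large constant $C_2$. Then $g\ge2h$.

### D.1 Proof of Theorem 7(i) and (iii)

*Part (i).* Take two models with one change of size $1$ that differ only in its location, by $\lfloor L\rfloor$ observations. Their Kullback–Leibler divergence is at most $L/2$. By the Bretagnolle–Huber inequality (Tsybakov, 2009), the two error probabilities of any test sum to at least $e^{-L/2}/2$. An estimator with $\mathcal E<1/4$ would give a test for which this sum is at most $2q^{-2}$, which is smaller.

**Lemma 14.** *Consider a longest-contained scheme and a member $R'=(a,b]\subset(2\ell,n-2\ell]$ with $3\ell\le|R'|\le M\ell$. Suppose every member inside $(a+3h,b-3h]$ has length at most $|R'|-g$. Then $\mathrm{err}>\eta$ on $\mathbb G$ in the bump model on $(a+4h,b-4h]$.*

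*Proof.* Take $I'=R'$, so that $R_{I'}=R'$. For $I$ in the box, $R_I\subset R'$ and $|R'|-|R_I|\ge g$. In Lemma 6(c) we therefore have $\sigma\ge C_2\eta/M$ and $\pi=\sqrt\sigma$. For large $C_2$, Lemma 13 applies. ∎

*Part (iii).* Take $\eta=cs(1-r)\ge1$, with $c$ so small that $g\le(1-r)\ell$. By coverage, the interval $(3\ell,3\ell+\lceil4\ell/r_0\rceil]$ contains a member $R'$ with $4\ell\le|R'|\le M\ell$.

Members of one layer differ in size by at most one. A member shorter than $R'$ by at least $6h$ thus lies in a lower layer, and its size is at most

$$
\sqrt r(|R'|+1)+1\le|R'|-2(1-r)\ell+2\le|R'|-g .
$$

Lemma 14 completes the proof. ∎

### D.2 Proof of the Lower Bound in Theorem 8

Take $\Delta=1$ and $\eta=1\vee\mathcal E$. By Theorem 7(i), it suffices to bound $\eta$ from below. If $\eta\ge cs$, the claim follows from $m\ge1/2$. We may therefore assume $\eta\le s$ and $g\le\ell$.

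Since $\mathcal E\le\eta$, the hypothesis of Lemma 14 never holds. This gives the following property.

**(N)** Every member $(a,b]\subset(2\ell,n-2\ell]$ with length in $[3\ell,M\ell]$ has, inside $(a+3h,b-3h]$, a member shorter than it by less than $g$.

Let $Z=(3\ell,n-3\ell]$. For an integer $\rho\in[3\ell,4\ell]$, let $\mathcal M_\rho$ be the set of members inside $Z$ with length in $[\rho,\rho+g)$.

By iterating (N), every member inside $Z$ with length in $[\rho,M\ell]$ contains an element of $\mathcal M_\rho$. By coverage, so does every subinterval of $Z$ of length $\lceil4\ell/r_0\rceil$. Hence the left endpoints of $\mathcal M_\rho$ span a range of at least $n/2$, with gaps of at most $\lceil4\ell/r_0\rceil$.

Let $w=C_3\eta^2\ell/s$, with $C_3$ large enough that $w\ge2g$. We claim that **if $w\le\ell$, then all these gaps are smaller than $w$.**

Suppose instead that $a_1<a_2$ are consecutive left endpoints with $a_2-a_1\ge w$. Choose $R_1\in\mathcal M_\rho$ with left endpoint $a_1$. Let $b_2$ be the smallest right endpoint among elements of $\mathcal M_\rho$ whose left endpoint exceeds $a_1$. Then $a_2+\rho\le b_2<a_2+\rho+g$. Define

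$$
J^-=(a_1+1,b_2-1],\qquad J^+=(a_1-2h,b_2].
$$

Both have length at most $M\ell$. By the choice of $b_2$, the interval $J^-$ contains no element of $\mathcal M_\rho$. It therefore contains no member of length at least $\rho$. It follows that $J^+$ contains no member of length at least $\rho+g$, since (N) would produce a member of length above $\rho$ inside $J^-$.

Consider the bump model on $I^*=(a_1-h,b_2-1-h]$. Every $I$ in its box satisfies $R_1\subset I\subset J^+$, so $\rho\le|R_I|<\rho+g$. The left endpoint of $R_I$ lies in $[a_1-2h,a_1]$, because otherwise $R_I\subset J^-$. Thus $|R_I\triangle R_1|\le3g$. By Lemma 6(a), on $\mathbb G$,

$$
G(R_I)\ge G(R_1)-C\eta L\qquad\text{for all }I\text{ in the box}. \tag{11}
$$

Now let $I'=(a_1+1,b_2]$, so that $|I'\triangle I^*|=2h+2$. This interval contains an element of $\mathcal M_\rho$ and lies in $J^+\cap Z$. Hence $R_2=R_{I'}$ belongs to $\mathcal M_\rho$, and its left endpoint is at least $a_2$. The intervals $R_1$ and $R_2$ differ in length by less than $g$, while $|R_1\triangle R_2|\ge w$. By Lemma 6(d), with probability at least $1/q$, the event $\mathbb G$ holds and

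$$
G(R_1)-G(R_2)\ge\{c(C_3/M)^{1/2}-C\}\eta L. \tag{12}
$$

The constants $c,C$ in (11) and (12) do not depend on $C_3$. For large $C_3$, Lemma 13 gives $\mathbb P(\mathrm{err}>\eta)\ge1/q$. This contradicts $\mathcal E\le\eta$ and proves the claim.

Whether or not $w\le\ell$, we obtain $|\mathcal M_\rho|\gtrsim(n/\ell)(1\vee s/\eta^2)$. The choices $\rho=3\ell+ig\le4\ell$ give at least $\ell/g\gtrsim s/\eta$ disjoint sets. Each of their elements is its own relief interval, and so is counted in $N$. Therefore

$$
m\gtrsim\frac s\eta\Big(1\vee\frac{s}{\eta^2}\Big),
$$

which gives $\eta\gtrsim s/m+(s^2/m)^{1/3}$. ∎

### D.3 Proof of the Lower Bound in Theorem 9

Again take $\Delta=1$ and $\eta=1\vee\mathcal E$, and assume $\eta\le s$. An arbitrary rule may use many unrelated intervals within one box. We therefore track the best model that has become available so far.

Let $M'$ be a large integer constant. Pack $(2\ell,n-2\ell]$ with disjoint blocks of length $(M'+1)\ell$. Some block $(a-\ell,a+M'\ell]$ contains only $O(m)$ of the $N$ counted intervals. For $2\ell\le t\le M'\ell$, define

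$$
\mathcal R_t=\{R_{(a',a+t']}:\ |a'-a|\le h,\ 2\ell\le t'\le t\},\qquad \bar{\mathbf u}_R=\frac{\xi_R-\lambda\sqrt L\,\mathbf 1}{\sqrt{|R|}},
$$

$$
W(t,R)=t\|\bar{\mathbf u}_R\|^2-2\mathbf v_{(a,a+t]}^\top\bar{\mathbf u}_R .
$$

These quantities depend on the covariates and noises, but not on the location of the bump.

Let $3\ell=t_0<\dots<t_B=M'\ell$ consist of the two ends and all intermediate times at which $\mathcal R_t$ grows. Then $B\lesssim m$ and $B\le n$. Put

$$
Q_j=\min_{R\in\mathcal R_{t_j}}W(t_j,R),\qquad Q_j^-=\min_{R\in\mathcal R_{t_{j-1}}}W(t_j,R).
$$

The estimates leading to (13) hold simultaneously with probability at least $1/2$. For $R\in\mathcal R_{t_{j-1}}$ we have $r_0\ell\le|R|\le2t_{j-1}$. By (1), $A/(2t_{j-1})\le\|\bar{\mathbf u}_R\|^2\lesssim1$. Such an $R$ is disjoint from $J=(a+t_{j-1},a+t_j]$, so a conditional Gaussian bound gives

$$
2|\mathbf v_J^\top\bar{\mathbf u}_R|\le C\{L(|J|+L)\}^{1/2}\|\bar{\mathbf u}_R\|\le\tfrac12|J|\|\bar{\mathbf u}_R\|^2+CL .
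$$

Since $|J|/t_{j-1}\ge\log(t_j/t_{j-1})$, it follows that

$$
Q_j^-\ge Q_{j-1}+\tfrac14A\log(t_j/t_{j-1})-CL .
$$

Completing the square gives $Q_0\ge-CA$. Coverage gives $Q_B\le CA$. Neither constant depends on $M'$. Choosing $M'$ large and summing over $j$,

$$
\sum_{j=1}^B(Q_j^--Q_j)\ge\tfrac14A\log(M'/3)-CA-CBL\ge A-CBL. \tag{13}
$$

Hence there is a fixed index $j$ such that, with probability at least $1/(2B)$,

$$
Q_j^--Q_j\ge A/B-CL. \tag{14}
$$

Suppose that $s/B\ge C_4\eta$ for a large constant $C_4$. Consider the bump model on $I^*=(a,a+t_j-h-1]$. Every $I$ in its box has $R_I\in\mathcal R_{t_j-1}=\mathcal R_{t_{j-1}}$.

On the event (14), the minimizer defining $Q_j$ is new at time $t_j$. It therefore equals $R_{I'}$ for some $I'=(a',a+t_j]$ with $|I'\triangle I^*|\le2h+1$.

On $\mathbb G$, all these relief intervals satisfy $\mathbf u_R=\bar{\mathbf u}_R$, by (9). Since $h\lesssim A$, bounds (1) and (3) give $G(R)=W(t_j,R)+O(L)$. For large $C_4$, Lemma 13 now yields

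$$
\mathbb P(\mathrm{err}>\eta)\ge\frac1{2B}-q^{-3}>q^{-2},
$$

a contradiction. Thus $\eta\gtrsim s/B\gtrsim s/m$. Theorem 7(i) completes the proof. ∎
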